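# Existence and nonexistence of fixed points of κ-asymptotically strictly pseudo-nonspreading mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the κ-asymptotically strictly pseudo-nonspreading mappings of Quan and Chang do not have the fixed point property. For κ close enough to 1, the closed unit ball of every infinite-dimensional real Hilbert space has a continuous fixed-point-free self-mapping in this class, with $k_n=1+O((\log n)^{-2})$. We also prove two existence theorems that assume no continuity. If $\kappa<1/2$, a self-mapping in the class that acts on a closed convex set and has a bounded orbit has a fixed point and satisfies a linear error bound, however slowly $k_n\to1$. If the closed convex set is bounded and $k_n-1$ decays faster than every power of $1/n$, a fixed point exists for every $\kappa<1$. An application to the consistency of split feasibility problems is given.

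**MSC:** 47H09; 47H10; 47H05

**Keywords:** fixed point property; κ-asymptotically strictly pseudo-nonspreading mapping; error bound; multiple-set split feasibility

## 1 Introduction

All Hilbert spaces below are real. We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, $F(T)$ for the fixed point set of $T$, and $P_K$ for the metric projection onto $K$.

The split feasibility problem goes back to Censor and Elfving [1]. In its multiple-set fixed point form, one is given a bounded linear operator $A:H_1\to H_2$ and mappings $S_i$ on $H_1$ and $T_i$ on $H_2$, and one looks for a point of

$$\Gamma=\Big\{x\in\bigcap_{i=1}^N F(S_i):\ Ax\in\bigcap_{i=1}^N F(T_i)\Big\}. \tag{1.1}$$

Chang *et al.* [2] treated this problem for asymptotically strict pseudo-contractions. Quan and Chang [3] combined that notion with the strictly pseudo-nonspreading mappings of Osilike and Isiogugu [4], and arrived at the following class.

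**Definition 1.1** [3] Let $K$ be a subset of a Hilbert space and let $\kappa\in[0,1)$. A mapping $T:K\to K$ is *κ-asymptotically strictly pseudo-nonspreading* if there are numbers $k_n\ge1$ with $k_n\to1$ such that, for all $x,y\in K$ and $n\ge1$,

$$\|T^nx-T^ny\|^2\le k_n\|x-y\|^2+\kappa\|x-T^nx-(y-T^ny)\|^2+2\langle x-T^nx,\,y-T^ny\rangle. \tag{1.2}$$

The convergence theorems in [3] assume that $\Gamma\ne\emptyset$, and the structure of $F(T)$ is studied there for continuous $T$ with $F(T)\neq\emptyset$. Whether such mappings have fixed points is not addressed.

The two classes at the root of Definition 1.1 both come with existence theorems. Goebel and Kirk [5] proved that an asymptotically nonexpansive self-mapping of a bounded closed convex set has a fixed point, with no condition on the rate of $k_n\to1$. Kohsaka and Takahashi [6] proved that a nonspreading self-mapping of a closed convex set has a fixed point as soon as one orbit is bounded, with no continuity. The recent sharp theorem for uniformly $L$-Lipschitzian mappings with $L<\pi/2$ [7, 8] does not cover (1.2), which implies no Lipschitz bound.

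**Example 1.2** On $\mathbb R$, let $Tx=0$ for $x\le2$ and $Tx=1$ for $x>2$. This mapping is nonspreading and discontinuous, and $T^n=0$ for $n\ge2$. It satisfies (1.2) with $\kappa=0$ and $k_n=1$.

**Example 1.3** Since $\frac12\|a-b\|^2+2\langle a,b\rangle=\frac12\|a+b\|^2$, every asymptotically nonexpansive mapping satisfies (1.2) with $\kappa=1/2$.

Our aim is to decide whether these existence theorems extend to the whole class. They do not, even for continuous mappings of the unit ball (Theorem 3.3). On the other hand, existence does hold if $\kappa<1/2$ and one orbit is bounded (Theorem 3.1). It also holds for every $\kappa<1$ on a bounded set if $k_n-1$ decays faster than every power of $1/n$ (Theorem 3.2). Thus, unlike in the Goebel–Kirk theorem, the rate of $k_n\to1$ affects the existence of fixed points.

We do not determine the exact threshold in κ or the exact critical rate. The counterexample is not claimed to be uniformly Lipschitzian.

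## 2 Preliminaries

In Lemmas 2.1–2.4, $K$ is a nonempty closed convex subset of a Hilbert space $H$ and $T:K\to K$ satisfies (1.2). Put

$$a_n(x)=x-T^nx,\qquad \eta_n=k_n-1,\qquad \Psi(x,a;y,b)=2\langle x-y,a-b\rangle+2\langle a,b\rangle .$$

With $a=a_n(x)$ and $b=a_n(y)$, inequality (1.2) is equivalent to

$$(1-\kappa)\|a-b\|^2\le\Psi(x,a;y,b)+\eta_n\|x-y\|^2. \tag{2.1}$$

Direct expansion gives the identity

$$\begin{aligned}&\Psi(x+\nu,a+\nu;y+\omega,b+\omega)-\Psi(x,a;y,b)\\&\quad=\|\nu\|^2+\|\omega\|^2+\|\nu-\omega\|^2+2\langle\nu,a+x-y\rangle+2\langle\omega,b+y-x\rangle.\end{aligned} \tag{2.2}$$

**Lemma 2.1** *The mapping $TP_K:H\to H$ satisfies (1.2) with the same constants, and $F(TP_K)=F(T)$.*

*Proof* We have $(TP_K)^n=T^nP_K$. Let $x,y$ be the projections onto $K$ of $x+\nu$ and $y+\omega$. By (2.2), adding $\nu$ and $\omega$ changes $\Psi-(1-\kappa)\|a-b\|^2$ by a nonnegative quadratic term, plus

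$$2\big\langle\nu,\ \kappa(x-T^nx)+\kappa(x-y)+(1-\kappa)(x-T^ny)\big\rangle,$$

plus the symmetric expression in $\omega$. These terms are nonnegative because $\langle\nu,x-z\rangle\ge0$ for $z\in K$, and likewise for $\omega$. Finally, $P_K$ is nonexpansive. □

**Lemma 2.2** *Suppose that $\eta_l\le\bar\eta$ for all $l\ge n$. There are $L,\gamma\ge1$, depending only on κ and $\bar\eta$, such that for all $x,y\in K$ and $k,m\ge1$:*

(i) $\|a_n(y)\|\le L(\|a_n(x)\|+\|x-y\|)$;

(ii) $\|a_{m+n}(x)\|\le2L(\|a_m(x)\|+\|a_n(x)\|)$ *and* $\|a_n(x)\|\le2L(\|a_m(x)\|+\|a_{m+n}(x)\|)$;

(iii) $\|a_{kn}(x)\|\le k^\gamma\|a_n(x)\|$.

*Proof* Put $e=a_n(y)-a_n(x)$ and $s=\|a_n(x)\|+\|x-y\|$. By (2.1), $(1-\kappa)\|e\|^2\le2s\|e\|+(2+\bar\eta)s^2$, which gives (i). For (ii), apply (i) to $x$ and $T^mx$ in both orders, and use $a_{m+n}(x)=a_m(x)+a_n(T^mx)$. By (ii), $\max_{l\le k}\|a_{ln}(x)\|$ grows by a factor of at most $4L$ when $k$ is doubled. This gives (iii). □

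The next lemma is close to Lemmas 2.2 and 2.3 of [3], but it needs no continuity.

**Lemma 2.3** *If $x_l\rightharpoonup p$ in $K$ and $a_n(x_l)\to0$, then $T^np=p$. Moreover, $F(T)$ is closed and convex.*

*Proof* By Lemma 2.2(iii), $a_{kn}(x_l)\to0$ for each $k$. Apply (2.1) to $p$ and $x_l$ and let $l\to\infty$:

$$(1-\kappa)\|a_{kn}(p)\|^2\le\eta_{kn}\sup_l\|x_l-p\|^2 .$$

So $a_{kn}(p)\to0$ as $k\to\infty$, and Lemma 2.2(ii) gives $a_n(p)=0$. In particular, $F(T)$ is closed.

Let $y$ be a convex combination of two fixed points $p_1,p_2$. Averaging (2.1) for the pairs $(y,p_1)$ and $(y,p_2)$ gives $(1-\kappa)\|a_n(y)\|^2\le\eta_n\|p_1-p_2\|^2\to0$. Hence $a_1(y)=0$ by Lemma 2.2(ii). □

The following substitute for a resolvent adapts the extension argument of Minty [9] and Debrunner and Flor [10].

**Lemma 2.4** *Let $K=H$, $u\in H$, $\lambda>0$ and $\lambda\ge\eta_n$. There is $p\in H$ such that $w=\lambda(u-p)$ satisfies*

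$$(1-\kappa)\|a_n(x)-w\|^2\le\Psi(x,a_n(x);p,w)+\eta_n\|x-p\|^2\quad\text{for all }x\in H. \tag{2.3}$$

*In particular, $\langle a_n(p),w\rangle\ge0$ and $\|a_n(p)\|\le4\|w\|/(1-\kappa)$.*

*Proof* Let $\Phi_x(p)$ be the left side of (2.3) minus the right side. It is a quadratic function of $p$ with leading coefficient $(1-\kappa)\lambda^2+2\lambda-\eta_n>0$, so its sublevel sets are weakly compact. By compactness and the minimax theorem [11], it suffices to find, for each finitely supported probability distribution of $x$, a point $p$ with $\mathbb E\Phi_x(p)\le0$.

Put $a=a_n(x)$, $\bar a=\mathbb Ea$ and $c=\mathbb E\langle x,a-\bar a\rangle$. Averaging (2.1) over two independent copies of $x$ gives

$$(1-\kappa)\operatorname{Var}a\le2c+\|\bar a\|^2+\eta_n\operatorname{Var}x .$$

Choose $p$ so that $w=\bar a$. Then

$$\mathbb E\Phi_x(p)\le(1-\kappa)\operatorname{Var}a-2c-2\|\bar a\|^2-\eta_n\operatorname{Var}x\le0 .$$

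The last assertions follow by taking $x=p$ in (2.3). □

We also use three published results.

**Lemma 2.5**

(i) [12] *The closed unit ball $B$ of $\ell^2$ has a Lipschitz self-mapping $G$ with $\inf_{z\in B}\|z-Gz\|>0$.*

(ii) [13] *A continuous mapping from a closed subset of a metric space into a convex subset of a locally convex space extends continuously to the whole space, with values in that convex set.*

(iii) [14] *The Borel probability measures on a Polish space form a Polish space in the weak topology. Every Polish space is homeomorphic to a closed subset of $\mathbb R^{\mathbb N}$.*

## 3 Main results

**Theorem 3.1** *Let $\kappa<1/2$. Let $T$ be a κ-asymptotically strictly pseudo-nonspreading self-mapping of a closed convex set $K$, and let $x\in K$. If $\liminf_j\|x-T^{2^j}x\|<\infty$, then $F(T)\neq\emptyset$ and*

$$\operatorname{dist}(x,F(T))\le C_\kappa\liminf_{j\to\infty}\|x-T^{2^j}x\|, \tag{3.1}$$

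*where $C_\kappa$ depends only on κ. In particular, $T$ has a fixed point if and only if it has a bounded orbit.*

*Proof* By Lemma 2.1 we may take $K=H$. A number $\lambda\in(0,1-2\kappa]$, depending only on κ, is fixed in step (II). Choose $n_0$ such that $\eta_n\le\lambda$ for $n\ge n_0$. The proof has three steps.

(I) *There is $L_1=L_1(\kappa)$ such that $\|a_n(y)\|\le L_1\|a_{2n}(y)\|$ for all $y$ and all $n\ge n_0$.*

Put $a=a_n(y)$ and $b=a_n(T^ny)=a_{2n}(y)-a$. Then $\Psi(y,a;T^ny,b)=2\|a\|^2$, so (2.1) gives

$$\|2a-a_{2n}(y)\|^2\le\frac{3-2\kappa}{1-\kappa}\|a\|^2 .$$

The constant is less than 4 because $\kappa<1/2$, and the claim follows.

(II) *There is $L_2=L_2(\kappa)$ such that, for every $y$ and every $n\ge n_0$, some point $p$ satisfies*

$$\|a_n(p)\|\le\tfrac12\|a_{128n}(y)\|,\qquad\|p-y\|\le L_2\|a_{128n}(y)\|.$$

Put $s=\|a_{128n}(y)\|$ and $y_i=T^{in}y$. By (I) and Lemma 2.2(iii) with $\bar\eta=1$, we have $\|y_i-y\|\le Ms$ for $0\le i\le128$, where $M=128^\gamma L_1^7$. Fix λ so that $\sqrt{5\lambda}\,M\le1/32$.

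Let $u$ be the mean of $y_0,\dots,y_{127}$. The vectors $a_n(y_i)=y_i-y_{i+1}$, $0\le i\le127$, have norms at most $2Ms$, and their mean $\bar a$ has norm $s/128$. Take $p,w$ from Lemma 2.4 and average (2.3) over these $y_i$. Since $y_i-p=(y_i-u)+w/\lambda$, we get

$$0\le5M^2s^2+\frac2\lambda\langle w,\bar a-w\rangle+2\langle\bar a,w\rangle+\frac1\lambda\|w\|^2 .$$

Thus $\|w\|^2\le5\lambda M^2s^2+\|w\|s/32$, and so $\|w\|\le s/16$. It follows that $\|a_n(p)\|\le8\|w\|\le s/2$ and $\|p-y\|\le(M+1/\lambda)s$.

(III) *Conclusion.*

Let ϱ be the lower limit in (3.1). It is approached along indices $j$ in a single residue class modulo 7. Hence there is a power of two $n\ge n_0$ such that $s_l=\|a_{128^ln}(x)\|$ tends to ϱ along a subsequence.

Starting from $x$, apply (II) $l$ times, dividing the exponent by 128 each time. This gives $p_l$ with

$$\|a_n(p_l)\|\le2^{-l}s_l,\qquad\|p_l-x\|\le2L_2s_l .$$

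Along the subsequence, $(p_l)$ has a weak cluster point $p$ with $\|p-x\|\le2L_2\varrho$. By Lemma 2.3, $T^np=p$.

Finally, suppose that $T^{2m}p=p$, and choose an odd $q$ with $qm\ge n_0$. By (I), $T^mp=T^{qm}p=p$. Since $n$ is a power of two, repeating this gives $Tp=p$. □

Step (I) fails at $\kappa=1/2$, as $T=-I$ shows. For larger κ, a fast rate can take its place.

**Theorem 3.2** *Let $\kappa<1$, and let $T$ be a κ-asymptotically strictly pseudo-nonspreading self-mapping of a nonempty bounded closed convex set $K$. If $n^r(k_n-1)\to0$ for every $r>0$, then $F(T)\ne\emptyset$.*

*Proof* Extend $T$ to $H$ by Lemma 2.1. Fix $u\in K$ and put $\delta=\operatorname{diam}K$. Lemma 2.4 with $\lambda=\eta_n+2^{-n}$ gives a point $p_n$ with $\langle p_n-T^np_n,u-p_n\rangle\ge0$. Hence $\|p_n-u\|\le\|T^np_n-u\|\le\delta$. The same lemma then shows that $\|a_n(p_n)\|$ decays faster than every power of $1/n$.

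Fix $J$. For large $M$, choose $2J$ primes in $[M,2M]$ and group them in pairs. Split each pair at random between two sets $I$ and $I'$, and let $y,y'$ be the means of $p_q$ over $q\in I$ and over $q\in I'$. Then $\mathbb E\|y-y'\|^2\le4\delta^2/J$, so some splitting has $\|y-y'\|\le2\delta/\sqrt J$.

By the Chinese remainder theorem, there are positive integers $m'$ and $m=m'+1\le(2M)^{2J}$ such that every $q\in I$ divides $m$ and every $q\in I'$ divides $m'$. Let $M\to\infty$. By Lemma 2.2(iii), $a_m(p_q)\to0$ for $q\in I$ and $a_{m'}(p_q)\to0$ for $q\in I'$. Averaging (2.1) for the pairs $(y,p_q)$ over $I$, and then over $I'$, gives

$$(1-\kappa)\|a_m(y)\|^2\le o(1),\qquad(1-\kappa)\|a_{m'}(y)\|^2\le2\langle y-y',a_{m'}(y)\rangle+o(1).$$

By Lemma 2.2(ii),

$$\|y-Ty\|\le\frac{8L\delta}{(1-\kappa)\sqrt J}+o(1).$$

Here $J$ is arbitrary and $\|y-u\|\le\delta$, so Lemma 2.3 yields a fixed point. □

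The next theorem shows that some restriction on κ or on the rate is necessary.

**Theorem 3.3** *There is an absolute constant $\kappa_0<1$ with the following property. On every infinite-dimensional Hilbert space $H$ there is a continuous mapping $T$, with values in the closed unit ball, such that:*

(i) *$T$ is κ-asymptotically strictly pseudo-nonspreading for every $\kappa\in[\kappa_0,1)$, with $k_n=1+O((\log n)^{-2})$;*

(ii) *$T$ has no fixed point, and indeed $\inf_{x\in H}\|x-Tx\|>0$.*

*Proof* It suffices to construct a continuous fixed-point-free mapping with bounded range that satisfies (i) on one separable Hilbert space. Indeed, (1.2) is invariant under dilations, Lemma 2.1 extends the mapping to larger spaces, and Lemma 2.3 gives the lower bound in (ii).

The space will have three components. In the first, an orbit can nearly return at two different times only if these times have a large common divisor. The second carries a slow drift without zeros, in the spirit of Kakutani's example [15]. The third records the history of the orbit, and its size compensates for the errors made in the other two.

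Take $G$ from Lemma 2.5(i) and put $V=I-G$, so that $0<c_0\le\|Vz\|\le2$ on $B$. We use a parameter $R\ge8$ and an integer $n_0\ge R+1$, both chosen at the end. The letter $C$ denotes constants depending only on $G$. Constants $C_R$ may also depend on $R$, but never on $n_0$. The proof has five steps.

**(I) Arithmetic weights.**

Let Ω be the set of pairs $(d,t)$, where $d$ is a prime power and $t\ge1$. Give it the measure $\Lambda(d)\,t^{-2}dt$, where $\Lambda(q^l)=\log q$ for $q$ prime. Let $E=L^2(\Omega)$, with positive cone $E_+$. Define

$$h_n(d,t)=\begin{cases}\exp(-ne^{-t})&\text{if }d\mid n,\\0&\text{otherwise.}\end{cases}$$

Splitting the integral at $t=\frac12\log j$ gives $\int_1^\infty\exp(-2je^{-t})t^{-2}dt\le3/\log j$ for $j\ge2$. Since $\sum_{d\mid n}\Lambda(d)=\log n$, it follows that

$$\|h_n\|\le2,\qquad\|h_ih_j\|^2\le\frac{3\log i}{\log j}. \tag{3.2}$$

If $j=i+m$ and $d$ divides two of the numbers $i,j,m$, then it divides the third. Hence

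$$h_j=h_ih_m\ \text{ where }d\mid m,\qquad h_j\le1-h_i\ \text{ where }d\nmid m. \tag{3.3}$$

In particular, $h_j\ge h_ih_m$ everywhere.

For $f\in E_+$, put

$$r_n(f)=\|(1-h_n)f\|,\qquad\beta(f)=\inf_{k\ge1}\big(1-\langle h_k,f\rangle\big)_+,\qquad\rho_n=\beta+r_n,\qquad\rho_*=\inf_n\rho_n .$$

The function β takes values in $[0,1]$ and is 2-Lipschitz. Since $h_k-h_n\le h_k(1-h_n)$,

$$1-\langle h_n,f\rangle\le\beta(f)+2r_n(f). \tag{3.4}$$

The function $\rho_*$ is 3-Lipschitz and strictly positive. Indeed, $\beta(0)=1$, while for $f\ne0$ each $r_n(f)$ is positive and $r_n(f)\to\|f\|$.

For $n\ge2$, put

$$\psi_n(t)=\min\{1,(t/\log n-2)_+\},\qquad\theta_n(f)=\|ne^{-t}\psi_nf\|,\qquad\Theta_n(f,z)=\theta_n(f)Vz .$$

On the support of $\psi_n$ we have $ne^{-t}\le1/n$. Therefore $\theta_n(f)\le\|f\|/n$ and $\theta_n(f)\le2r_n(f)$.

Let $\alpha\ge0$ and $a=(1-h_n)f-\alpha h_n$. We claim that

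$$r_n(f)+\alpha\le10\big(\|a\|+\theta_n(f)\big). \tag{3.5}$$

On the set $\{d\mid n,\ t\ge3\log n\}$ we have $1-h_n\le ne^{-t}\psi_n$, and the restriction of $h_n$ to this set has norm at least $1/3$. So $\alpha/3\le\|a\|+\theta_n(f)$. Together with $r_n(f)\le\|a\|+2\alpha$, this proves (3.5).

**(II) Trajectories.**

Let $\mathbb T=\{n_0,2n_0,\dots\}$, and put

$$D=\{f\in E_+:\|f\|\le R\}\times B,\qquad D'=\{f\in E_+:\|f\|\le R+1\}\times B.$$

The mapping $\Theta_n$ is $C_R/n$-Lipschitz on $D'$. For $p=(f,z)\in D$, define $x_0(p)=p$ and

$$x_n(p)=\big(h_n\,(f+\beta(f)/R),\ z-\Theta_n(p)\big),\qquad n\in\mathbb T .$$

These points lie in $D'$, because $\theta_n(f)\le1$. The first component of $x_n(p)$ is within $\rho_n(f)$ of $f$, and $\|x_n(p)-p\|\le5\rho_n(f)$.

To $p$ and $i\in\{0\}\cup\mathbb T$ we attach two numbers:

$$s_i=0,\ \ \alpha_i=\beta(f)/R\quad\text{if }i=0;\qquad\qquad s_i=\rho_i(f),\ \ \alpha_i=0\quad\text{if }i>0 .$$

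Write $x_i=x_i(p)=(g_i,\zeta_i)$. Let $m\in\mathbb T$, $j=i+m$ and $e_i=s_i+r_m(g_i)$. We claim that

$$g_j=h_m(g_i+\alpha_i)+w_i,\qquad w_i=0\text{ where }d\mid m,\qquad\|w_i\|\le s_i, \tag{3.6}$$

$$\operatorname{dist}(x_i,D)\le s_i,\qquad\operatorname{dist}(x_j,D)\le s_i+2\alpha_i/R, \tag{3.7}$$

$$\beta(g_i)\le R\alpha_i+3s_i,\qquad\rho_j(f)\le R\alpha_i+e_i, \tag{3.8}$$

$$\|\zeta_i-\zeta_j-\Theta_m(x_i)\|\le\frac{C_Re_i}{\log m}+\frac{32e_i^2}{n_0}. \tag{3.9}$$

For $i=0$, only the second part of (3.7) needs an argument. If $\alpha_0>0$, then $\langle h_m,f\rangle<1$. So $\|g_m\|^2\le R^2+2\alpha_0+4\alpha_0^2\le(R+2\alpha_0/R)^2$, as required.

Now let $i>0$. Formula (3.6) follows from (3.3). Formula (3.7) holds because $h_nf$ is nonnegative with norm at most $R$, and $2\beta(f)/R\le s_i$. The first part of (3.8) follows from $\|g_i-f\|\le s_i$. The second follows from

$$r_j(f)\le\|(1-h_ih_m)f\|\le r_i(f)+r_m(g_i).$$

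To prove (3.9), note that $\zeta_i-\zeta_j=\Theta_j(p)-\Theta_i(p)$ and $\|\Theta_m(p)-\Theta_m(x_i)\|\le C_Rs_i/m$. Moreover,

$$|\theta_j(f)-\theta_i(f)-\theta_m(f)|\le\|ie^{-t}(\psi_i-\psi_j)f\|+\|me^{-t}(\psi_m-\psi_j)f\| .$$

For $2\le k<j$ we have $0\le\psi_k-\psi_j\le6\log(j/k)/\log j$. This is trivial if $k<\sqrt j$. Otherwise the difference is at most $t(1/\log k-1/\log j)$ and vanishes for $t\ge3\log j$, which gives the bound. We now distinguish two regions.

- Where $je^{-t}\le1$, we have $ke^{-t}\le2(k/j)(1-h_j)$.
- Where $je^{-t}>1$, we have $ke^{-t}\psi_k\le1/k\le(2/k)(1-h_j)$.

Thus $ke^{-t}(\psi_k-\psi_j)\le(5/\log j+2/k)(1-h_j)$ everywhere. Since $r_j(f)\le e_i$, the left side of (3.9) is at most $C_Re_i/\log m+4e_i/i$.

It remains to bound $4e_i/i$. By (3.4) and (3.2),

$$1\le2s_i+\langle h_i,f\rangle\le2s_i+2r_j(f)+\langle h_ih_j,f\rangle\le4e_i+R\sqrt{3\log i/\log j}.$$

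So either $e_i\ge1/8$, in which case $4e_i/i\le32e_i^2/n_0$, or $1/i\le1/\log i\le12R^2/\log j$. This proves (3.9).

**(III) Definition of $T$.**

Let $\mathcal P_0$ and $\mathcal P$ be the spaces of Borel probability measures on $D\times(\{0\}\cup\mathbb T)$ and on $D\times\mathbb T$, with the weak topology. For $\mu\in\mathcal P_0$, let $(p,i)$ have law μ, and put

$$x(\mu)=\mathbb E\,x_i,\qquad J(\mu)^2=\mathbb E\big[s_i^2+\|x_i-x(\mu)\|^2\big].$$

Both functions are bounded and continuous, because $x_i$ and $s_i$ are bounded continuous functions of $(p,i)$. Let $\mu^{+m}$ denote the law of $(p,i+m)$.

If $\mu\in\mathcal P$ and $g$ is the first component of $x(\mu)$, then $\rho_*(g)\le\rho_*(f)+3\|g-f\|\le4s_i+3\|g-g_i\|$. Taking expectations, we obtain

$$J(\mu)\ge\rho_*(g)/7>0. \tag{3.10}$$

By Lemma 2.5(iii), there is a closed embedding $(\xi_k)_{k\ge1}:\mathcal P\to\mathbb R^{\mathbb N}$. Let $W=L^2(\mathbb R\times\mathbb N\times\mathbb R)$. For $\mu\in\mathcal P$ and $\ell\in\mathbb R$, define a nonnegative unit vector of $W$ by

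$$\mathbf e(\mu,\ell)(\tau,k,\tau')=2^{-k/2}\,\mathbf 1_{[\ell,\ell+1]}(\tau)\,\mathbf 1_{[\xi_k(\mu),\,\xi_k(\mu)+1]}(\tau').$$

Then

$$\langle\mathbf e(\mu,\ell),\mathbf e(\mu',\ell')\rangle=(1-|\ell-\ell'|)_+\sum_k2^{-k}\big(1-|\xi_k(\mu)-\xi_k(\mu')|\big)_+ . \tag{3.11}$$

Let $H=(E\oplus\ell^2)\oplus W$, and define the continuous injection

$$\iota(\mu,\ell)=\big(x(\mu),\ R\,J(\mu)\,\mathbf e(\mu,\ell)\big),\qquad(\mu,\ell)\in\mathcal P\times\mathbb R .$$

Suppose that $\iota(\mu_k,\ell_k)$ converges. By (3.10), $J(\mu_k)$ stays away from zero, so $\mathbf e(\mu_k,\ell_k)$ is a Cauchy sequence. By (3.11), $(\mu_k,\ell_k)$ converges in $\mathcal P\times\mathbb R$. Hence ι is a homeomorphism onto a closed bounded set $X$. By Lemma 2.5(ii), $\iota^{-1}$ has a continuous extension $(\mu^*,\ell^*):H\to\mathcal P\times\mathbb R$.

Write points of $H$ as $y=(v,u)$ with $u\in W$. Let $f_y$ be the first component of $P_Dv$, and put $J^*=J(\mu^*(y))$. The set

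$$U=\Big\{y:\ \|y-\iota(\mu^*(y),\ell^*(y))\|<\min\big\{J^*,\ (J^*)^2,\ R^{-4}\rho_*(f_y)\big\}\Big\}$$

is open and contains $X$. Choose a continuous $\phi:H\to[0,1]$ that equals 1 on $X$ and 0 outside $U$.

Consider the following condition on a number $\ell$:

$$\|u\,\mathbf 1_{\{\tau>\ell+1\}}\|\le R^{-4}\rho_*(f_y). \tag{3.12}$$

It is preserved when $\ell$ increases, and near any given $y$ it holds for a large constant $\ell$. A partition of unity therefore gives a continuous function $\ell^0(y)$ satisfying (3.12) on $H$. The function $\ell^*(y)$ satisfies (3.12) on $U$. Put

$$\mu(y)=\phi\,\mu^*+(1-\phi)\,\delta_{(P_Dv,\,0)},\qquad\ell(y)=\phi\,\ell^*+(1-\phi)\,\ell^0 .$$

Then $\ell(y)$ satisfies (3.12), and $(\mu(y),\ell(y))=\iota^{-1}(y)$ on $X$. Define

$$Ty=\iota\big(\mu(y)^{+n_0},\ \ell(y)+n_0\big).$$

This mapping is continuous, its range lies in $X$, and

$$T^ny=\iota\big(\mu(y)^{+m},\ \ell(y)+m\big),\qquad m=nn_0. \tag{3.13}$$

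It has no fixed point, because $\ell(Ty)=\ell(y)+n_0$. It remains to verify (2.1).

**(IV) Estimates for one point.**

Fix $y=(v,u)$ and $m=nn_0$, and put $\mu=\mu(y)$. Write

$$x(\mu)=x=(g,\zeta),\qquad T^ny=(x',u'),\qquad x'=(g',\zeta'),\qquad\nu=v-x,$$

$$\alpha=\mathbb E\alpha_i=(1-\phi)\beta(f_y)/R,\qquad\sigma=r_m(g)+\alpha+\|u\|+\|\nu\| .$$

We first show that

$$J(\mu)+\|x-P_Dv\|\le C\sigma/R,\qquad\beta(f_y)\le R\alpha+C\sigma. \tag{3.14}$$

This is trivial if $\phi(y)=0$. Otherwise $y\in U$. Then $\|u\|\ge(R-1)J^*$, so $J^*\le2\sigma/R$. The point $x^*=x(\mu^*)$ satisfies $\|v-x^*\|\le J^*$, and $\operatorname{dist}(x^*,D)\le J^*$ by (3.7). Hence $\|P_Dv-x^*\|\le2J^*$. It follows that $J(\mu)\le2J^*$ and $\|x-P_Dv\|\le2J^*$. Finally, (3.8) and the Lipschitz bound for β give $\beta(f_y)\le9J^*$. This proves (3.14).

Next we establish five properties.

(a) *We have $g-g'=(1-h_m)g-\alpha h_m-w$, where $w=0$ on $\{d\mid m\}$ and $\|w\|\le C\sigma/R$.*

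This is the expectation of (3.6).

(b) *There is a number $b$ with $|b|\le C\sigma$ such that $1-\langle h_m,g\rangle\le R\alpha+b$, with equality if $\alpha>0$.*

The upper bound $R\alpha+C\sigma$ follows from (3.4) and (3.14). If $\alpha>0$, then $1-\langle h_m,f_y\rangle\ge\beta(f_y)\ge R\alpha$. So (3.14) also gives the lower bound $R\alpha-C\sigma$.

(c) *Both $x$ and $x'$ lie within $C\sigma/R$ of $D$, and*

$$\langle\nu,x-x''\rangle\ge-C\sigma\big(\operatorname{dist}(x'',D)+\sigma/R\big)\quad\text{for all }x''\in D'.$$

The first assertion follows from (3.7) by convexity. For the second, write $\nu=(1-\phi)(v-P_Dv)+\phi(v-x^*)$. The vector $v-P_Dv$ is normal to $D$ at $P_Dv$ and has norm at most $C\sigma$. Together with (3.14), this gives the bound for the first summand. The second summand has norm at most $\phi\,(J^*)^2\le4\sigma^2/R^2$, and $\operatorname{diam}D'\le CR$.

(d) *We have $u'\ge0$, $\|u'\|\le CR^2\sigma$ and $|\langle u,u'\rangle|\le C\sigma^2/R$.*

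Since $e_i\le s_i+r_m(g)+\|x_i-x\|$, (3.14) gives

$$\mathbb E\,e_i^2\le C\sigma^2. \tag{3.15}$$

Also, almost surely, $R\alpha_i\le\beta(f_y)\le CR\sigma$ and $\|x_j-x\|\le5\rho_j(f)+5s_i+\|x_i-x\|$. So (3.8) gives $J(\mu^{+m})\le CR\sigma$, which bounds $\|u'\|$.

The vector $u'$ is supported in $\{\tau>\ell(y)+1\}$, and $\rho_*(f_y)\le\rho_m(f_y)\le CR\sigma$. Hence (3.12) gives the bound for $\langle u,u'\rangle$.

(e) *We have $\zeta-\zeta'=\Theta_m(x)+\varepsilon$, where*

$$\|\varepsilon\|\le\frac{C_R\sigma}{\log m}+\frac{C\sigma^2}{n_0}\qquad\text{and}\qquad\|\varepsilon\|\le\frac{C_R\sigma}{\log n_0}.$$

Take expectations in (3.9), and use (3.15) and $\|\mathbb E\Theta_m(x_i)-\Theta_m(x)\|\le C_RJ(\mu)/m$. For the second bound, use also $e_i\le C_R$.

Properties (a), (d) and (e), with $\|\Theta_m(x)\|\le4r_m(g)$, imply

$$\|y-T^ny\|\le C_R\sigma. \tag{3.16}$$

**(V) Verification of (2.1).**

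Take two points $y,\tilde y$. A tilde marks the quantities of step (IV) that belong to $\tilde y$, and Δ denotes a difference, as in $\Delta g=g-\tilde g$. Put $\Sigma^2=\sigma^2+\tilde\sigma^2$ and $h=h_m$. We have

$$\Psi(y,a_n(y);\tilde y,a_n(\tilde y))=\Psi_1+\Psi_2+\Psi_3+\Psi_4 .$$

Here $\Psi_1=\Psi(g,g-g';\tilde g,\tilde g-\tilde g')$, and $\Psi_2$ and $\Psi_3$ are the same expression for ζ and for $u$. The term $\Psi_4$ is the contribution (2.2) of ν and $\tilde\nu$.

*The term $\Psi_1$.* Put $a=(1-h)g-\alpha h$, so that $\|a\|\le2\sigma$. The vectors $w,\tilde w$ are supported where $h=0$, and the restriction of $\Delta g$ to that set has norm at most $\sigma+\tilde\sigma$. So by (a), omitting $w$ and $\tilde w$ changes $\Psi_1$ by at most $C\Sigma^2/R$. Next,

$$2\langle a,\tilde a\rangle=\|a\|^2+\|\tilde a\|^2-\|\Delta a\|^2,\qquad\|\Delta a\|^2\le2\langle\Delta g,(1-h)\Delta g\rangle+8(\Delta\alpha)^2 .$$

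Therefore

$$\Psi(g,a;\tilde g,\tilde a)\ge\|a\|^2+\|\tilde a\|^2-2\Delta\alpha\,\langle h,\Delta g\rangle-8(\Delta\alpha)^2 .$$

Since $\alpha,\tilde\alpha\ge0$, property (b) gives

$$-2\Delta\alpha\,\langle h,\Delta g\rangle\ge2\Delta\alpha\,(R\Delta\alpha+\Delta b)\ge R(\Delta\alpha)^2-(\Delta b)^2/R .$$

As $R\ge8$, we conclude that

$$\Psi_1\ge\|a\|^2+\|\tilde a\|^2-C\Sigma^2/R. \tag{3.17}$$

*The term $\Psi_2$.* Put $\Theta=\Theta_m(x)$. Then $c_0\theta_m(g)\le\|\Theta\|\le4\sigma$ and $\|\Delta\Theta\|\le C_R\|\Delta x\|/m$. Hence

$$2\langle\Delta\zeta,\Delta\Theta\rangle+2\langle\Theta,\tilde\Theta\rangle\ge c_0^2\big(\theta_m(g)^2+\theta_m(\tilde g)^2\big)-C_R\|\Delta x\|^2/m .$$

By the second bound in (e), the vectors $\varepsilon,\tilde\varepsilon$ change $2\langle\Theta,\tilde\Theta\rangle$ by at most $C_R\Sigma^2/\log n_0$. By the first bound and $\|\Delta\zeta\|\le2$,

$$2|\langle\Delta\zeta,\Delta\varepsilon\rangle|\le\frac{\Sigma^2}R+\frac{C_R\|\Delta x\|^2}{(\log m)^2}+\frac{C\Sigma^2}{n_0}.$$

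Since $\|\Delta x\|\le\|\Delta y\|+\sigma+\tilde\sigma$, we obtain

$$\Psi_2\ge c_0^2\big(\theta_m(g)^2+\theta_m(\tilde g)^2\big)-\Big(\frac1R+\frac{C_R}{\log n_0}\Big)\Sigma^2-\frac{C_R\|\Delta y\|^2}{(\log m)^2}. \tag{3.18}$$

*The terms $\Psi_3$ and $\Psi_4$.* Expansion gives

$$\Psi_3=\|u\|^2+\|\tilde u\|^2+\|\Delta u\|^2-2\langle u,u'\rangle-2\langle\tilde u,\tilde u'\rangle+2\langle u',\tilde u'\rangle .$$

We estimate this by (d). For $\Psi_4$ we use (2.2) and apply (c) with $x''=x'$ and $x''=\tilde x$, and symmetrically for $\tilde\nu$. The result is

$$\Psi_3+\Psi_4\ge\|u\|^2+\|\tilde u\|^2+\|\nu\|^2+\|\tilde\nu\|^2-C\Sigma^2/R. \tag{3.19}$$

*Choice of the parameters.* By (3.5),

$$\|a\|^2+c_0^2\theta_m(g)^2+\|u\|^2+\|\nu\|^2\ge c\,\sigma^2,$$

where $c>0$ depends only on $c_0$. Adding (3.17)–(3.19), we get

$$\Psi(y,a_n(y);\tilde y,a_n(\tilde y))+\frac{C_R\|y-\tilde y\|^2}{(\log m)^2}\ge\Big(c-\frac CR-\frac{C_R}{\log n_0}\Big)\Sigma^2 .$$

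Choose first $R$ and then $n_0$ so large that the bracket is at least $c/2$. By (3.16), there is $\kappa_0\in[0,1)$, independent of $y$, $\tilde y$ and $n$, such that

$$(1-\kappa_0)\|a_n(y)-a_n(\tilde y)\|^2\le\frac c2\,\Sigma^2 .$$

Thus (2.1) holds for every $\kappa\in[\kappa_0,1)$, with $\eta_n=C_R/(\log(nn_0))^2$. □

**Remark 3.4** Let $\kappa^*$ be the supremum of those κ for which every κ-asymptotically strictly pseudo-nonspreading self-mapping of a nonempty bounded closed convex subset of a Hilbert space has a fixed point. Theorems 3.1 and 3.3 show that $1/2\le\kappa^*<1$. We have not determined $\kappa^*$. Nor do we know whether the rate in Theorem 3.2 can be weakened to $\sum_n(k_n-1)<\infty$.

## 4 Applications

We now return to the hypothesis $\Gamma\neq\emptyset$ in problem (1.1). For $\kappa<1/2$ and compatible mappings, it follows from boundedness of orbits.

**Theorem 4.1** *Let $\kappa<1/2$. Let $S_1,\dots,S_N$ be commuting κ-asymptotically strictly pseudo-nonspreading mappings on $H_1$, each of which has a bounded orbit. Then $\mathcal F=\bigcap_iF(S_i)$ is nonempty, closed and convex, and*

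$$\operatorname{dist}(x,\mathcal F)\le C_{\kappa,N}\max_i\limsup_{n\to\infty}\|x-S_i^nx\|\quad\text{for all }x\in H_1, \tag{4.1}$$

*where $C_{\kappa,N}$ depends only on κ and $N$. If, in addition, $T_iA=AS_i$ for every $i$, then $\Gamma=\mathcal F\ne\emptyset$.*

*Proof* Put $o_i(x)=\limsup_n\|x-S_i^nx\|$. Lemma 2.2(i), applied with $\bar\eta=1$ for large $n$, gives

$$o_i(y)\le L\big(o_i(x)+\|x-y\|\big).$$

So each $o_i$ is finite everywhere.

Let $K_0=H_1$ and $K_l=\bigcap_{i\le l}F(S_i)$. The set $K_l$ is closed and convex by Lemma 2.3, and it is invariant under $S_{l+1}$ by commutativity. Start from $x_0=x$. Given $x_l\in K_l$, Theorem 3.1 applied to the restriction of $S_{l+1}$ to $K_l$ yields $x_{l+1}\in K_{l+1}$ with

$$\|x_{l+1}-x_l\|\le C_\kappa L\big(o_{l+1}(x)+\|x_l-x\|\big).$$

Induction gives $\mathcal F\neq\emptyset$ and (4.1). If $T_iA=AS_i$, then $A$ maps $F(S_i)$ into $F(T_i)$, so $\Gamma=\mathcal F$. □

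**Remark 4.2** Theorem 4.1 fails for $\kappa\ge\kappa_0$ in infinite dimensions, even for continuous mappings with bounded range. Take $N=1$ and $A=I$, and let $S_1=T_1$ be the mapping of Theorem 3.3. Then $\Gamma=\emptyset$, and no sequence has residuals $\|x_n-S_1x_n\|$ tending to zero.
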